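# The Memory Needed for Competitive Online Age-of-Information Optimization with Energy Harvesting

Claude

*Autonomous unpublished manuscript*

***Abstract*—An energy harvesting source divides its energy among epochs to maximize a sum of concave values of fresh information. An adversary chooses both the values and the energy arrivals. Lin, Su and Chen showed that the best competitive ratio is $\ln\theta+1$, where $\theta$ bounds the ratio of marginal values. Their algorithm solves the offline problem on the entire history in every epoch. We ask how much the source actually has to remember. Fix $\theta>1$, let $\varepsilon$ be small, and let the input be quantized to $n\ge\log(1/\varepsilon)$ energy units per battery. We prove that a deterministic $(\ln\theta+1+\varepsilon)$-competitive source must carry $\Theta(\log^2(1/\varepsilon)+\log n)$ bits between epochs, counting any record of its battery level. A new algorithm, CR-Prepay, attains this bound. Without harvesting, or with randomization, $O(\log(n/\varepsilon))$ bits suffice. In contrast, for $n\ge\varepsilon^{-1/2}$, following the offline optimum to relative accuracy $\varepsilon$ takes $\Omega(\varepsilon^{-1/2})$ bits.**

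## I. Introduction

A sensor that runs on harvested energy cannot report all the time. It has to spend its energy when a low age of information (AoI) is most valuable, without knowing future values or future energy arrivals. Lin, Su and Chen [1] formulated this task as an online problem, GAoI. They proved that its optimal competitive ratio is $\ln\theta+1$. The ratio is the same with or without harvesting, and with or without randomization.

The algorithms of [1], CR-Pursuit and CR-Reserve, compute the offline optimum of all the input seen so far. A harvesting device has little storage, and whatever must survive a loss of power has to be written to non-volatile memory [14]. A simple rule based on the battery level is known for linear values [6], but its guarantee is worse than $\ln\theta+1$ for every $\theta>1$.

In this paper, we determine how many bits are needed to come within $\varepsilon$ of the optimal ratio. Throughout, $n$ is the number of energy units in a full battery, and $\log$ is the binary logarithm. For fixed $\theta>1$ and small $\varepsilon$, our contributions are as follows.

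▷ In Sec. III, we formulate the memory requirement of GAoI. In Sec. IV-B, we show that it is $\Theta(\log^2(1/\varepsilon)+\log n)$ bits for deterministic algorithms whenever $n\ge\log(1/\varepsilon)$.

▷ In Sec. IV-C, we give the matching algorithm, CR-Prepay. It earns some value earlier than necessary and uses this surplus to avoid opening records for newly harvested energy. The surplus target carries a factor that doubles with each open record, which limits the number of records to $O(\log(1/\varepsilon))$.

▷ In Sec. V, we show that $O(\log(n/\varepsilon))$ bits suffice if there is no harvesting or if the algorithm may randomize. We also show that an $\varepsilon$-accurate implementation of CR-Pursuit needs $\Omega(\varepsilon^{-1/2})$ bits when $n\ge\varepsilon^{-1/2}$. Competing with the offline optimum can therefore be far cheaper than following it.

**TABLE I: Deterministic algorithms and the state they keep.**

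| | Values | Harvesting | Ratio | State between epochs |
|---|---|---|---|---|
| [4], [5] | Linear, concave | ✗ | $\ln\theta+1$ | Remaining energy |
| [6] | Linear | ✓ | $\frac12\big(2+\ln\theta+\sqrt{\ln^2\theta+4\ln\theta}\big)$ | Battery level |
| [1] | Concave | ✓ | $\ln\theta+1$ | Input history |
| This work | Concave | ✓ | $\ln\theta+1+\varepsilon$ | $\Theta(\log^2(1/\varepsilon)+\log n)$ bits |

## II. Related Work

Without harvesting, GAoI is a form of one-way trading [3]. It is solved optimally by CR-Pursuit [2] and by thresholds that depend only on the remaining inventory [4], [5]. With replenishment and finite storage, Yang, Hajiesmaili, Yi and Chen [6] analyze a threshold on the storage level and obtain the ratio in Table I.

Optimal ratios for related problems with replenishment have been reached by keeping many virtual queues or storages, each with its own threshold [7], [8]. Our algorithm borrows this idea of attaching separate prices to separate portions of the resource. Its new ingredient is the rule that keeps the number of distinct prices logarithmic. We know of no earlier memory lower bound for these problems.

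Memory has been studied as a resource for other online tasks, including paging and servers [9], bin packing [10], and learning with experts [11]. Exponential histograms [12] also cover a sliding window with groups of geometrically varying size. They approximate a statistic of the window, whereas our algorithm cannot afford to approximate the offline optimum (Proposition 3). The proof of that proposition uses the standard packing of convex functions; see Bronshtein [13]. Our randomized comparison algorithm is the classical random reservation price [3].

## III. System Model and Problem Formulation

### A. System Model

We use the model of [1], scaled so that the battery capacity and the least marginal value are both 1. Epoch $t$ reveals an energy arrival $h_t\ge0$ and a value function $g_t$ on $[0,\beta]$. Here $g_t(v)$ is the value of the AoI reduction obtained with energy $v$. It is continuous and concave, with $g_t(0)=0$ and slopes in $[1,\theta]$. We also call slopes *prices*.

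The source then allocates $v_t\in[0,\beta]$. Its battery follows
$$b_0=1,\qquad b_t=\min\{1,\;b_{t-1}+h_t-v_t\},$$
and the allocations are *feasible* if $b_t\ge0$ for all $t$. Unrolling the recursion shows that feasibility is equivalent to
$$\sum_{\tau=s}^t v_\tau\le 1+\sum_{\tau=s}^t h_\tau\qquad\text{for all }s\le t. \tag{1}$$

Write $ALG=\sum_t g_t(v_t)$, and let $OPT$ be the maximum of this sum over feasible allocations. An algorithm is *$r$-competitive* if it is feasible and $OPT\le r\cdot ALG$ on every finite input. We put
$$\pi=\ln\theta+1,\qquad H_t=\sum_{\tau\le t}h_\tau .$$
Let $w_t(p)$ be the length of the initial part of $[0,\beta]$ on which $g_t$ has slope at least $p$.

### B. Problem Formulation

An input has *resolution $n$* if $\beta$ and all $h_t$ are multiples of $1/n$ and every $g_t$ is linear between consecutive multiples of $1/n$. Then every $w_t(p)$ is a multiple of $1/n$. Prices and allocations may still be arbitrary reals.

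A *controller* consists of a finite set of states, an initial state, and a map
$$(\text{state},\,g_t,\,h_t)\longmapsto(\text{next state},\,v_t).$$
Its *memory* is the logarithm of the number of states. Computation within an epoch is not charged. Let $M(\varepsilon,n)$ be the least memory of a controller that is $(\pi+\varepsilon)$-competitive on inputs of resolution $n$. Our bounds are uniform in $\beta>0$.

A controller does not get a free battery gauge. If its allocations are multiples of $1/n'$, with $n$ dividing $n'$, it can simulate an exact gauge with $\log(n'+1)$ more bits.

### C. Online Scenario and Challenges

Without harvesting, all energy has seen the same prices, and one threshold summarizes the past. With harvesting, newer energy has seen only the more recent prices. Successive price peaks of decreasing height therefore leave a staircase of best past prices, with one step for each portion of energy.

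The future increments of $OPT$ depend on the whole staircase, and approximating it to accuracy $\varepsilon$ can take polynomially many bits in $1/\varepsilon$. A smaller controller has to remain competitive without knowing the offline optimum accurately.

## IV. Online Algorithm and Performance Analysis

### A. Overview of the Algorithm Design

CR-Prepay cuts the most recent battery-load of energy into *cells*. Each cell has a *mark*, which is a price at which the offline solution could sell that cell without breaking the competitive guarantee. Value earned online is credited as *cash*, and cash pays for raising marks. Cells with equal marks share one record.

A new cell would naturally get mark 1 and open a new record. If there is enough cash, CR-Prepay instead raises the cell at once to the mark of the newest record. It opens a record only when the cash runs out, and it then works toward a larger cash target.

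Holding cash has a cost, because it must be earned before prices have finished rising. A prepaid cell also brings a saving, because no energy has to be sold for it at low prices. We choose the target so that the savings of each record finance the target of the next one.

### B. Determine the Optimal Memory

**Theorem 1.** *For every $\theta>1$ there are $\varepsilon_0,c_1,c_2>0$ such that, for all $0<\varepsilon\le\varepsilon_0$ and $n\ge\log(1/\varepsilon)$,*
$$c_1\big(\log^2(1/\varepsilon)+\log n\big)\le M(\varepsilon,n)\le c_2\big(\log^2(1/\varepsilon)+\log n\big).$$

The upper bound follows from Theorem 2 below. We outline the lower bound here and prove it in Appendix C.

The adversary repeatedly supplies a little energy and raises the price from 1 to a peak. A nearly optimal controller starts with $O(\varepsilon)$ slack, but it can multiply that slack by guessing where a rise will end. We place the $i$th peak at distance about $4^{-i}$ from the lowest price. For at least half of the choices of each peak, the slack then grows by only a constant factor. After $\Theta(\log(1/\varepsilon))$ peaks it is still polynomially small, so the controller must retain $\Omega(\log(1/\varepsilon))$ bits for each peak.

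### C. Algorithm CR-Prepay

For an integer $J\ge1$, the *price grid* is $u_i=1+i\delta$ for $0\le i\le J$, where $\delta=(\theta-1)/J$. The algorithm uses
$$N=\lceil7\pi/\varepsilon\rceil,\qquad J=\lceil(\theta-1)N\rceil,\qquad \rho=\pi(1+3/N),\qquad \xi=\frac{\delta}{nNJ^3}.$$
In particular, $\delta\le1/N$.

The *greedy rule* with caps $\beta_t$ is
$$x_t=\min\{\beta_t,\;\bar b_{t-1}+h_t\},\qquad \bar b_t=\min\{1,\;\bar b_{t-1}+h_t-x_t\},\qquad \bar b_0=1. \tag{2}$$

CR-Prepay keeps cash $S\ge0$ and a list of cells, each of mass $1/N$. Cell $i$ has a mark $\lambda_i$ on the grid, and marks are nonincreasing from oldest to newest. The newest mark is the *level* $\ell$. Initially $S=0$ and there are $N+1$ cells, all with mark 1.

For a grid price $u$, let $D(u)$ be the number of distinct marks strictly above $u$. Define the *lifting cost* and the *cash target* by
$$K(u)=\frac1N\sum_i(u-\lambda_i)^+,\qquad F(u)=\delta\,2^{D(u)}\Big(\frac{u-1}{\theta-1}\Big)^3 .$$
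These quantities always refer to the current list.

**Lift.** If some grid price $u>\ell$ satisfies $K(u)+F(u)\le S$, take the largest such $u$. Subtract $K(u)$ from $S$ and raise all marks below $u$ to $u$.

A Lift to $u$ leaves $K-S$ and $F$ unchanged at all prices at least $u$. Hence, after any call of Lift, $K+F-S>0$ at every price above the level.

> **Algorithm 1: CR-Prepay, epoch $t$**
>
> 1. Compute $x_t$ from (2) with $\beta_t=\beta$. Set $v=x_t/\rho$.
> 2. Append $\lfloor NH_t\rfloor-\lfloor NH_{t-1}\rfloor$ cells, one at a time. If $S\ge(\ell-1)/N$, subtract $(\ell-1)/N$ from $S$ and give the cell mark $\ell$ (*prepay*). Otherwise give it mark 1 (*open*).
> 3. Lift. If $\ell=\theta$ or $v\ge w_t(\ell+\delta)$, go to Step 5.
> 4. (*Deposit.*) Put $p=\ell+\delta$ and
> $$\Delta=\min\Big\{w_t(p)-v,\ \ \frac1{\rho p}\min_{u>\ell}\big(K(u)+F(u)-S\big)\Big\}.$$
> Add $\Delta$ to $v$ and $\rho p\Delta$ to $S$. Go to Step 3.
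> 5. Output $v_t=v$. Delete the oldest cells until $N+1$ remain. Lift.
> 6. If $\ell=\theta$, replace $S$ by $\min\{S,\delta\}$. Round $S$ down to a multiple of $\xi$.

Each deposit either makes $v=w_t(p)$, which ends the loop, or causes the next Lift to raise the level. So the loop terminates. Also $v_t\le\beta$.

**Theorem 2.** *For every $\theta>1$, $0<\varepsilon\le1/2$ and $n\ge1$, CR-Prepay is $(\pi+\varepsilon)$-competitive on inputs of resolution $n$, and its memory is $O(\log^2(\theta/\varepsilon)+\log n)$ bits. With the rounding in Step 6 omitted, it is $(\pi+\varepsilon)$-competitive on all inputs. Its state then consists of $O(\log^2(\theta/\varepsilon))$ bits and the three real counters $S$, $\bar b_t$ and $H_t\bmod 1$.*

The proof is in Appendix B. None of these bounds depends on the number of epochs.

## V. Performance Comparison

We compare Theorem 1 analytically with three alternatives. The proofs are in Appendix D.

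**Comparison with pursuit.** CR-Pursuit maintains $OPT=\pi\cdot ALG$ in every epoch. Even an approximate version of this identity is expensive.

**Proposition 3.** *Fix $\theta>1$, let $\varepsilon$ be sufficiently small, and let $n\ge\varepsilon^{-1/2}$. A controller with $|OPT-\pi\cdot ALG|\le\varepsilon\cdot OPT$ on all inputs of resolution $n$ has memory $\Omega(\varepsilon^{-1/2})$.*

**Impact of harvesting and randomization.** The term $\log^2(1/\varepsilon)$ requires both harvesting and determinism.

**Proposition 4.** *Fix $\theta>1$ and let $0<\varepsilon\le1/2$. On inputs of resolution $n$, $O(\log(n/\varepsilon))$ bits suffice for the ratio $\pi+\varepsilon$ in each of these cases:*

*(a) all arrivals are zero;*

*(b) the initial state may be random, the input is fixed in advance, and $ALG$ is measured in expectation.*

For example, take $n=\lceil1/\varepsilon\rceil$. The memory is $O(\log n)$ in the two cases of Proposition 4, $\Theta(\log^2n)$ for the best deterministic controller with harvesting, and $\Omega(\sqrt n)$ for pursuit.

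## VI. Conclusion

For fixed $\theta$, small $\varepsilon$ and $n\ge\log(1/\varepsilon)$, we determined up to constant factors the memory that a deterministic source needs to come within $\varepsilon$ of the optimal ratio of GAoI. Harvesting and randomization do not affect that ratio, but both affect the memory. The sharp dependence on $\theta$ remains open. We have not evaluated CR-Prepay on measured traces.

## Appendix

### A. Preliminaries

On a price grid, define the equal-revenue weights
$$\nu(u_i)=\frac1{u_i}-\frac1{u_{i+1}}\quad(i<J),\qquad \nu(\theta)=\frac1\theta,$$
and write $\langle f\rangle=\sum_u\nu(u)f(u)$. For every grid price $p$,
$$\sum_{u\ge p}\nu(u)=\frac1p,\qquad\text{and}\qquad \pi_J:=\langle u\rangle=1+\sum_{i=1}^J\frac{\delta}{u_i}\in[\pi-\delta,\;\pi]. \tag{3}$$
The last inclusion follows by comparing the sum with $\int_1^\theta du/u$. In particular, $\langle u-1\rangle\le\ln\theta$.

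For a grid price $p>1$, put $\varphi_p(u)=(u-1)/(p-1)$.

**Lemma 5.** $\sum_{u<p}\nu(u)\big(\varphi_p(u)-2\varphi_p(u)^3\big)\ge0$.

*Proof.* Let $p=u_k$. Without the weights, the sum equals $\frac{k-1}2-\frac{(k-1)^2}{2k}\ge0$. Its terms are nonnegative while $\varphi_p(u)\le1/\sqrt2$ and negative afterwards. The weights decrease on $u_0,\dots,u_{J-1}$. Replacing every weight by that of the last nonnegative term therefore does not increase the sum. ∎

**Lemma 6.** *The greedy rule (2) is feasible. Every feasible sequence with $v_\tau\le\beta_\tau$ for all $\tau$ satisfies $\sum_{\tau\le t}v_\tau\le\sum_{\tau\le t}x_\tau$.*

*Proof.* Feasibility is immediate. Let $X_t$ and $V_t$ be the two cumulative sums. We show by induction that $X_t\ge V_t$ and $X_t+\bar b_t\ge V_t+b_t$. The inductive step is
$$X_t=\min\{X_{t-1}+\beta_t,\;X_{t-1}+\bar b_{t-1}+h_t\}\ge V_t,$$
$$X_t+\bar b_t=\min\{X_t+1,\;X_{t-1}+\bar b_{t-1}+h_t\}\ge V_t+b_t.\qquad∎$$

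### B. Proof of Theorem 2

We bound the value, the memory and the energy use, in that order.

**Lemma 7.** *CR-Prepay satisfies $OPT\le(1+\delta)\rho\cdot ALG$.*

*Proof.* Fix feasible allocations $v_t^*$ with battery levels $b_t^*$, and put $y_t=1+H_t-b_t^*$. Then
$$y_0=0,\qquad H_t\le y_t\le H_t+1,\qquad y_t\ge y_{t-1}+v_t^*.$$
Number the cells in order of creation, and identify cell $i$ with the interval $((i-1)/N,\,i/N]$. During Steps 3 and 4 of epoch $t$, the listed cells cover $(H_{t-1},H_t+1]$. Let $\lambda(s)$ be the mark at the point $s$, with $\lambda=1$ beyond the newest cell. Consider
$$Q=S+\int_y^\infty(\lambda(s)-1)\,ds\ \ge0,$$
where the pointer $y$ moves from $y_{t-1}$ to $y_t$ just before Step 5. Let $\ell^{(t)}$ be the level at that moment.

Initially $Q=0$. Appending and lifting do not increase $Q$, because every increase of a mark is paid for in cash. Deleted cells lie to the left of $H_t\le y_t$, so deletion leaves $Q$ unchanged. Step 6 does not increase it. Moving the pointer lowers $Q$ by at least $(\ell^{(t)}-1)v_t^*$. The deposits of epoch $t$ raise it by $\rho Y_t$, where $Y_t$ is the sum of their products $p\Delta$. Hence
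$$\sum_t(\ell^{(t)}-1)v_t^*\le\rho\sum_tY_t. \tag{4}$$

Put $p_t=\ell^{(t)}+\delta$ and $E_t=\int_0^{v_t}(g_t'-p_t)^+$. By the stopping rule, all slopes beyond $v_t$ are below $p_t$. Therefore
$$g_t(v_t^*)\le p_tv_t^*+E_t.$$
On the energy used by a deposit, $p\le\min\{g_t',p_t\}$. On the first $x_t/\rho$ units, $\min\{g_t',p_t\}\ge1$. Therefore
$$g_t(v_t)=E_t+\int_0^{v_t}\min\{g_t',p_t\}\ \ge\ E_t+x_t/\rho+Y_t .$$
Combining these bounds with (4) and Lemma 6 gives
$$\sum_tg_t(v_t^*)\le(1+\delta)\sum_tx_t+\rho\sum_tY_t+\sum_tE_t\le(1+\delta)\rho\cdot ALG.\qquad∎$$

Let $\ell_1>\dots>\ell_d=\ell$ be the distinct marks, and let $m_j$ be the total mass of the cells with mark $\ell_j$. All values of $K$ and $F$, and all prepayments, are multiples of $\xi$.

**Lemma 8.** *After every operation,*
$$F(\ell_j)\le m_j(\ell_j-1)\qquad\text{for }2\le j<d, \tag{5}$$
$$F(\ell)\le S+(m_d-1/N)(\ell-1)\qquad\text{if }d\ge2. \tag{6}$$
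*Between epochs, $d\le3+3\log J$ and $S\le3(\theta-1)$.*

*Proof.* Both inequalities are vacuous initially. We check each operation.

- A prepay leaves the right side of (6) unchanged, and a deposit increases it. Neither affects (5).
- An open occurs only when $S<(\ell-1)/N$. So (6) for the old level becomes (5) for that mark. The new level is 1, and $F(1)=0$.
- A Lift to $u$ does not affect the records above $u$, and it leaves $S\ge F(u)$.
- A deletion either changes only $m_1$ or removes the oldest record. In the latter case, it halves $F$ at every remaining mark.
- The cap in Step 6 applies only when $d=1$. Rounding preserves (6), because the other terms of (6) are multiples of $\xi$.

Between epochs, the total mass is $1+1/N\le2$. If $d\ge3$, apply (5) to $\ell_{d-1}=u_i$, where $i\ge1$. It gives $\delta2^{d-2}(i/J)^3\le2i\delta$, so $2^{d-2}\le2J^3$.

Finally, if $\ell<\theta$, the Lift in Step 5 leaves $S<K(\theta)+F(\theta)\le2(\theta-1)+\delta$. If $\ell=\theta$, Step 6 leaves $S\le\delta$. In both cases $S\le3(\theta-1)$. ∎

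To bound the energy use, define the potential $\Phi=\langle P\rangle\ge0$, where
$$P(u)=\begin{cases}\big(K(u)+F(u)-S\big)^+,&u\ge\ell,\\[2pt] \varphi_\ell(u)\,P(\ell),&u<\ell.\end{cases}$$
Since $K(\ell)=0$, we have $P(\ell)=(F(\ell)-S)^+$.

**Lemma 9.** *The potential has the following properties.*

*(i) Appending a cell raises $\Phi$ by at most $(\ln\theta)/N$.*

*(ii) A deposit lowers $\Phi$ by at least $\rho\Delta$.*

*(iii) The other operations of epoch $t$ together raise $\Phi$ by at most $v_t/N$.*

*(iv) Initially and between epochs, $\Phi\le(1+1/N)\ln\theta+2/N$.*

*Proof.* (i) For $u\ge\ell$, both kinds of append raise $K(u)-S$ by $(u-1)/N$ and leave $F(u)$ unchanged. So $P(u)$ rises by at most $(u-1)/N$. A prepay keeps the level, so the same bound follows for $u<\ell$.

Now consider an open. Let $\ell$ be the old level, take $u<\ell$, and write $\varphi=\varphi_\ell(u)$. The new cash target at $u$ is $2\varphi^3F(\ell)$. Since $S<(\ell-1)/N$, we have $\varphi S\le(u-1)/N$. Hence
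$$P_{\rm new}(u)=\Big(\frac{u-1}N+2\varphi^3F(\ell)-S\Big)^+\le\frac{u-1}N+2\varphi^3F(\ell)-\varphi S.$$
Also $P_{\rm old}(u)\ge\varphi\,(F(\ell)-S)$. Thus
$$P_{\rm new}(u)-P_{\rm old}(u)\le\frac{u-1}N-(\varphi-2\varphi^3)F(\ell).$$
By Lemma 5, the last term makes a nonpositive contribution to the weighted sum. In both cases, $\Phi$ rises by at most $\langle u-1\rangle/N$.

(ii) By the choice of $\Delta$, $P(u)$ falls by exactly $\rho p\Delta$ at every $u\ge p$. These prices have total weight $1/p$. At the other prices, $P$ does not increase.

(iii) A Lift to $u$ leaves $P$ unchanged at prices at least $u$, and makes it zero below $u$. A deletion keeps $\ell$ and does not increase $K$ or $F$. The cap in Step 6 leaves $P(\theta)=(\delta-S)^+$, and hence all of $P$, unchanged.

Rounding raises $\Phi$ by at most $\xi$. Suppose the epoch has no deposit, or its last deposit attains the second term in the definition of $\Delta$. Then $S$ is already a multiple of $\xi$, and rounding does nothing. Otherwise $v_t=w_t(p)>0$ for some $p$. In that case $v_t\ge1/n$, so $\xi\le n\xi v_t\le v_t/N$.

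(iv) We claim that, for every $u$,
$$P(u)\le2\delta+\sum_{j=1}^dm_j(u-1)\mathbf 1_{u\ge\ell_j}+m_d(u-1)\mathbf 1_{u<\ell_d}+\sum_{2\le j<d}2\varphi_{\ell_j}(u)^3F(\ell_j)\mathbf 1_{u<\ell_j}.$$
For $u\ge\ell$, use $P\le K+F$. The first sum bounds $K(u)$. If $D(u)\le1$, then $F(u)\le2\delta$. If $D(u)=j\ge2$, then $j<d$, $u<\ell_j$, and $F(u)=2\varphi_{\ell_j}(u)^3F(\ell_j)$. For $u<\ell$, we have $P(u)\le\delta$ when $d=1$, and $P(u)\le m_d(u-1)$ by (6) when $d\ge2$. This proves the claim.

By Lemma 5 and (5), the $j$th term of the last sum has weighted sum at most $m_j\langle(u-1)\mathbf 1_{u<\ell_j}\rangle$. Hence
$$\Phi\le2\delta+\langle u-1\rangle\sum_jm_j\le\frac2N+\Big(1+\frac1N\Big)\ln\theta.\qquad∎$$

*Proof of Theorem 2.* Fix $s\le t$, and let $V$ and $h$ be the total allocation and total arrival in epochs $s,\dots,t$. At most $Nh+1$ cells are appended in these epochs. The greedy rule spends at most $1+h$ in them, by (1). Lemma 9 gives
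$$\rho V=\sum x_\tau+\rho\sum\Delta\le(1+h)+\Big(1+h+\frac2N\Big)\ln\theta+\frac2N+\frac VN\le\pi\Big(1+\frac2N\Big)(1+h)+\frac VN .$$
Since $\rho-1/N\ge\pi(1+2/N)$, we obtain $V\le1+h$. So CR-Prepay is feasible. By Lemma 7, its ratio is at most
$$\pi(1+1/N)(1+3/N)\le\pi(1+7/N)\le\pi+\varepsilon.$$

By Lemma 8, the list is described by at most $3+3\log J$ pairs, each consisting of a mark and a cell count. The cash takes at most $3nNJ^4+1$ values. The only other stored quantities are $\bar b_t$ and $H_t\bmod1$, each with at most $n+1$ values. The latter, together with the next arrival, determines how many cells to append. The total is $O(\log^2(\theta/\varepsilon)+\log n)$ bits.

The resolution was used only to bound the rounding error and to count the values of the three counters. The statement for unrestricted inputs follows. ∎

### C. Proof of Theorem 1

**The inputs.** Fix a price grid and an amount $h$ that is a multiple of $1/n$.

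- A *stage* at price $u$ consists of $\lceil1/\beta\rceil$ epochs with $g_t(v)=uv$.
- A *ramp to $q$* consists of the stages at $u_0,u_1,\dots,q$, with no arrivals.
- A *round to $q$* is a ramp to $q$ with an arrival $h$ added in its first epoch.

For $\mathbf q=(q_1\ge\dots\ge q_i)$, the *history* $\mathbf q$ is a ramp to $\theta$ followed by rounds to $q_1,\dots,q_i$. We only use histories with $(i+1)h\le1$. After the history $\mathbf q$ and one more round to $u$, the offline optimum is
$$B_{\mathbf q}(u)=\theta+hu+h\sum_{j=1}^i\max\{q_j,u\}. \tag{7}$$
Indeed, (7) values each portion of energy at the highest price offered from its arrival onwards. This is attainable: the initial charge is spent in the first ramp, and the later arrivals total at most 1.

Fix a controller. Let $A$ and $b$ be its value and battery level after $\mathbf q$. Let $R(u)$ and $e(u)$ be the value it earns and the energy it spends in a following round to $u$. The function $R$ depends only on its state after $\mathbf q$. A unit spent at price $p$ contributes $p$ to $R(u)$ for every $u\ge p$, so (3) gives
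$$\langle R(\min\{u,q\})\rangle=e(q). \tag{8}$$

Suppose now that the controller is $r$-competitive with $r=\pi+\varepsilon$, and that $\delta\le\varepsilon$. Then $r-\pi_J\le2\varepsilon$. Define the *surplus* and the *slack* by
$$Z_{\mathbf q}(u)=r(A+R(u))-B_{\mathbf q}(u)\ge0,\qquad W(\mathbf q)=r(A+b+h)-\langle B_{\mathbf q}\rangle .$$

**Lemma 10.** *We have $\langle Z_{\mathbf q}\rangle\le W(\mathbf q)$ and $W(\emptyset)\le4\theta\varepsilon$. If $(\mathbf q,q)$ is also a history, then*
$$W(\mathbf q,q)\le W(\mathbf q)+2\varepsilon+(q-1)Z_{\mathbf q}(q).$$

*Proof.* The first claim follows from (8) with $q=\theta$, because $e(\theta)\le b+h$.

For the second, let $R_0(u)$ be the value earned in the first ramp up to and including stage $u$. Put $Z_0(u)=rR_0(u)-u\ge0$. As in (8), the battery level after this ramp is $b=1-\langle R_0\rangle$. Hence
$$rb+\langle Z_0\rangle=r-\pi_J\le2\varepsilon.$$
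Since $\nu(\theta)=1/\theta$, this gives $Z_0(\theta)+rb\le2\theta\varepsilon$. Therefore
$$W(\emptyset)=Z_0(\theta)+rb+(r-\pi_J)h\le4\theta\varepsilon .$$

For the third, a round to $q$ adds $R(q)$ to the value and leaves a battery level of at most $b+h-e(q)$. By (7), $B_{(\mathbf q,q)}(u)=B_{\mathbf q}(\max\{u,q\})+hu$. Using (8),
$$\begin{aligned}W(\mathbf q,q)-W(\mathbf q)&\le r\big(R(q)-e(q)\big)-\sum_{u<q}\nu(u)\big(B_{\mathbf q}(q)-B_{\mathbf q}(u)\big)+(r-\pi_J)h\\&=\sum_{u<q}\nu(u)\big(Z_{\mathbf q}(q)-Z_{\mathbf q}(u)\big)+(r-\pi_J)h.\end{aligned}$$
Now use $Z_{\mathbf q}\ge0$ and $\sum_{u<q}\nu(u)=1-1/q\le q-1$. ∎

*Proof of Theorem 1.* Theorem 2 gives the upper bound. It suffices to prove the two terms of the lower bound separately.

**The term $\log^2(1/\varepsilon)$.** Put
$$\kappa=2+4\theta^2,\qquad k=\Big\lfloor\frac{\ln(1/\varepsilon)}{4\ln(16\kappa)}\Big\rfloor,\qquad h=\frac1n\Big\lfloor\frac n{k+1}\Big\rfloor .$$
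For small $\varepsilon$ we have $2\le k+1\le n$, so $\frac1{2(k+1)}\le h\le\frac1{k+1}$. Take a grid with $\delta\le\varepsilon$ and with $J$ divisible by $4^{k+1}$. With $a_i=(\theta-1)4^{-i}$, define the sets of grid prices
$$I_i=[1+a_i,\,1+2a_i)\quad(1\le i\le k),\qquad G_i=[1+2a_i,\,1+4a_i)\quad(1\le i\le k+1).$$
The set $I_i$ has $a_i/\delta$ points and lies between $G_{i+1}$ and $G_i$. Every grid price below $\theta$ has weight at least $\delta/\theta^2$.

*Step 1: many histories have small slack.* Let $\mathbf q\in I_1\times\dots\times I_{i-1}$. By Lemma 10, the unweighted average of $Z_{\mathbf q}$ over $I_i$ is at most $\theta^2W(\mathbf q)/a_i$. So at least half of the points $q\in I_i$ have $Z_{\mathbf q}(q)\le2\theta^2W(\mathbf q)/a_i$. Since $q-1<2a_i$, these points satisfy
$$W(\mathbf q,q)\le(1+4\theta^2)W(\mathbf q)+2\varepsilon.$$
By induction, at least a fraction $2^{-k}$ of the histories in $I_1\times\dots\times I_k$ have $W\le\bar W:=4\theta\varepsilon\kappa^k$. Call these histories *good*.

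*Step 2: few good histories share a state.* Suppose good histories $\mathbf q$ and $\mathbf q'$ end in the same state. They have the same function $R$, so
$$Z_{\mathbf q}(u)-Z_{\mathbf q'}(u)=\text{const}-h\sum_j\big(\max\{q_j,u\}-\max\{q_j',u\}\big).$$
This function is constant on each $G_i$. Its values on $G_i$ and $G_{i+1}$ differ by $h|q_i-q_i'|$, and both sets have weight at least $a_i/(2\theta^2)$. Since $\langle|Z_{\mathbf q}-Z_{\mathbf q'}|\rangle\le2\bar W$, we get
$$|q_i-q_i'|\le\frac{4\theta^2\bar W}{h\,a_i}.$$
Among the good histories that end in a given state, the $i$th coordinate therefore ranges over a fraction of $I_i$ that is at most
$$\gamma=\frac{4\theta^2\bar W}{h\,a_k^2}+\frac{\delta}{a_k}=O\big((k+1)(16\kappa)^k\varepsilon\big),$$
where the implied constant depends only on $\theta$. Since $(16\kappa)^k\le\varepsilon^{-1/4}$, we have $\gamma\le\frac12\varepsilon^{1/2}$ for small $\varepsilon$.

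The two steps show that there are at least $2^{-k}\gamma^{-k}\ge\varepsilon^{-k/2}$ states. The memory is thus at least $\frac k2\log(1/\varepsilon)=\Omega(\log^2(1/\varepsilon))$.

**The term $\log n$.** Let there be no arrivals, and repeat one value function with slope $\theta$ on $[0,1/n]$ and slope 1 afterwards. A controller with $m$ states enters a cycle within $m$ epochs. By feasibility, it allocates nothing on that cycle. Hence $ALG\le1+(\theta-1)m/n$, while $OPT=\theta$ after $n$ epochs. For small $\varepsilon$ we have $\pi+\varepsilon\le(\pi+\theta)/2<\theta$, which forces $m=\Omega(n)$. ∎

### D. Proofs of Propositions 3 and 4

*Proof of Proposition 3.* Choose $0<c\le1/3$ with $c^2<(\theta-1)/(96\theta)$. Put
$$k=\lfloor c\,\varepsilon^{-1/2}\rfloor,\qquad J=2k,\qquad h=\frac1n\Big\lfloor\frac n{2k+1}\Big\rfloor\ge\frac1{6k}.$$
Encode $z\in\{0,1\}^k$ by a history with $2k$ rounds, as follows. For $j=k,\dots,1$, use two rounds to $u_{2j-1}$ if $z_j=0$, and rounds to $u_{2j}$ and $u_{2j-2}$ if $z_j=1$.

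Suppose two such histories end in the same state. All values in (7) are at most $2\theta$, and the two functions $R$ agree. So the difference of the two functions (7) stays within $4\theta\varepsilon$ of a constant.

This difference is zero at $u=\theta$. If the strings differ in bit $j$, its absolute value at $u_{2j-1}$ is
$$h\delta\ge\frac{\theta-1}{12k^2}>8\theta\varepsilon,$$
a contradiction. Hence there are at least $2^k$ states. ∎

*Proof of Proposition 4.* (a) Without arrivals, CR-Prepay never appends a cell. Its list always consists of one record.

(b) Use the grid of Sec. IV-C, and put $\omega_0=1$ and $\omega_i=\delta$ for $i\ge1$. Draw $i$ with probability $\omega_i/(u_i\pi_J)$, and run the greedy rule with caps $w_t(u_i)$. This takes $(J+1)(n+1)$ states.

Let $X_i$ be the total energy spent when $i$ is drawn. Then $\mathbb E[ALG]\ge\sum_i\omega_iX_i/\pi_J$. For any feasible $v^*$, rounding slopes down to the grid and applying Lemma 6 gives
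$$\sum_tg_t(v_t^*)\le(1+\delta)\sum_i\omega_i\sum_t\min\{v_t^*,w_t(u_i)\}\le(1+\delta)\sum_i\omega_iX_i .$$
The ratio is therefore at most $(1+\delta)\pi_J\le\pi+\varepsilon$. ∎

## References

[1] Q. Lin, J. Su, and M. Chen, "Competitive online age-of-information optimization for energy harvesting systems," in *Proc. IEEE INFOCOM*, 2024.

[2] Q. Lin, H. Yi, J. Pang, M. Chen, A. Wierman, M. Honig, and Y. Xiao, "Competitive online optimization under inventory constraints," *Proc. ACM Meas. Anal. Comput. Syst.*, vol. 3, no. 1, 2019.

[3] R. El-Yaniv, A. Fiat, R. M. Karp, and G. Turpin, "Optimal search and one-way trading online algorithms," *Algorithmica*, vol. 30, no. 1, pp. 101–139, 2001.

[4] Y. Zhou, D. Chakrabarty, and R. Lukose, "Budget constrained bidding in keyword auctions and online knapsack problems," in *Proc. WINE*, 2008.

[5] B. Sun, A. Zeynali, T. Li, M. Hajiesmaili, A. Wierman, and D. H. K. Tsang, "Competitive algorithms for the online multiple knapsack problem with application to electric vehicle charging," *Proc. ACM Meas. Anal. Comput. Syst.*, vol. 4, no. 3, 2020.

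[6] L. Yang, M. H. Hajiesmaili, H. Yi, and M. Chen, "Online offering strategies for storage-assisted renewable power producer in hour-ahead market," arXiv:1612.00179.

[7] L. Yang, W. S. Wong, and M. H. Hajiesmaili, "An optimal randomized online algorithm for QoS buffer management," *Proc. ACM Meas. Anal. Comput. Syst.*, vol. 1, no. 2, 2017.

[8] L. Yang, M. H. Hajiesmaili, R. Sitaraman, A. Wierman, E. Mallada, and W. S. Wong, "Online linear optimization with inventory management constraints," *Proc. ACM Meas. Anal. Comput. Syst.*, vol. 4, no. 1, 2020.

[9] P. Raghavan and M. Snir, "Memory versus randomization in on-line algorithms," *IBM J. Res. Dev.*, vol. 38, no. 6, 1994.

[10] C. C. Lee and D. T. Lee, "A simple on-line bin-packing algorithm," *J. ACM*, vol. 32, no. 3, 1985.

[11] B. Peng and A. Rubinstein, "Near optimal memory-regret tradeoff for online learning," arXiv:2303.01673.

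[12] M. Datar, A. Gionis, P. Indyk, and R. Motwani, "Maintaining stream statistics over sliding windows," *SIAM J. Comput.*, vol. 31, no. 6, 2002.

[13] E. M. Bronshtein, "ε-entropy of convex sets and functions," *Siberian Math. J.*, vol. 17, 1976.

[14] B. Ransford, J. Sorber, and K. Fu, "Mementos: System support for long-running computation on RFID-scale devices," in *Proc. ASPLOS*, 2011.
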